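\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,fullpage,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\setlist[enumerate]{label=\textnormal{(\alph*)}}

\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\glip}{g-lip}
\DeclareMathOperator{\lex}{lex}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\csub}{\overline{\partial}}

\title{The Limits of Lipschitzian SLLNs under Distributional Ambiguity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

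\begin{abstract}
Tian and Royset proved that sample averages of definable random Lipschitz functions converge in the Lipschitz pseudometric. We determine how far this extends when the expectation is replaced by its worst case over a $\varphi$-divergence ball of fixed positive radius. Their integrability and definability assumptions guarantee the strong law if and only if $\varphi$ has compact domain. For every other divergence, including Kullback--Leibler and chi-square, we construct a semialgebraic Lipschitz loss whose population objective has no stationary point, although the sample objectives almost surely have a convergent sequence of local minimizers. For that loss, no estimator is consistent in the Lipschitz pseudometric under all distributions. For every divergence, we prove a minimax lower bound of order $\nu^{-1/4}$ in the sample size $\nu$, already for linear losses with bounded second moment. Sample approximation attains this order for jointly definable losses with second moments when $\varphi$ has compact domain and is strongly convex or piecewise affine. The other sufficient condition of Tian and Royset, separability, suffices for no divergence.
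\end{abstract}

\section{Introduction}

A stationary point computed from data should say something about the problem that generated the data. For nonsmooth nonconvex losses, Tian and Royset \cite{TR26} obtained such a guarantee from a \emph{Lipschitzian strong law of large numbers} (SLLN): the Lipschitz modulus of the difference between the sample average and the expectation tends to zero. Besides integrability, they need the loss to be either definable, as semialgebraic losses and most neural network losses are, or separable in the space of Lipschitz functions. For jointly definable losses with second moments, their rate is $\nu^{-1/2}$.

We ask whether these results tolerate a small amount of ambiguity about the distribution. Let $\bm\xi^1,\bm\xi^2,\ldots$ be independent random variables with law $P$ on $(\Xi,\mathcal A)$, defined on a complete probability space $(\Omega,\mathcal F,\PP)$. Let $P^\nu$ be the empirical law of the first $\nu$ of them. Given a convex divergence function $\varphi$ and a radius $r>0$, set
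\begin{equation}\label{eq:rho}
\rho_P(V)=\sup\bigl\{\E_P[wV]\bigm| \E_P w=1,\ \E_P\varphi(w)\le r\bigr\}.
\end{equation}
This is the largest expectation of $V$ under a law whose density $w$ lies in the divergence ball around $P$; see \cite{BenTal,Shapiro}. For a loss $f:\Xi\times\R^d\to\R$ and a set $X\subset\R^d$, the population and sample problems are
\begin{align*}
\operatorname*{minimize}_{x\in X}\quad Rf(x)&=\rho_P(f(\cdot,x)),\\
\operatorname*{minimize}_{x\in X}\quad R^\nu f(x)&=\rho_{P^\nu}(f(\cdot,x)).
\end{align*}
With $d_X$ denoting the Lipschitz pseudometric, the question is whether
\begin{equation}\label{eq:law}
d_X(R^\nu f,Rf)\to0,\qquad\PP\text{-a.s.}
\end{equation}

There is reason to expect \eqref{eq:law}. Duality expresses \eqref{eq:rho} as the infimum of an expectation over just two scalar multipliers, and for the usual divergences the new integrand is again definable. However, $\rho_P$ is positively homogeneous. Near a decision at which the loss is almost deterministic, an event too rare to have been sampled can therefore change the worst-case density on all the other outcomes. The effect on function values may vanish while the effect on slopes does not. We identify the divergences for which this occurs. For every fixed $r>0$, the following hold.

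\begin{enumerate}[label=\textnormal{(\roman*)}]
\item If $\dom\varphi$ is compact, then \eqref{eq:law} holds under the integrability and definability assumptions of \cite{TR26} (Theorem~\ref{thm:slln}).
\item If $\dom\varphi$ is not compact, then there are a semialgebraic Lipschitz loss on $\R^2$ and a fixed law for which $Rf$ has no Clarke stationary point, yet local minimizers of $R^\nu f$ converge to the origin almost surely. For this loss, no estimator is $d_X$-consistent under every law (Theorem~\ref{thm:fail}).
\item Integrability and separability imply \eqref{eq:law} for no $\varphi$ (Proposition~\ref{prop:sep}).
\item For every $\varphi$, every estimator has worst-case error at least of order $\nu^{-1/4}$ over linear losses with bounded second moment (Theorem~\ref{thm:lower}). If $\varphi$ has compact domain and is strongly convex or piecewise affine, then $R^\nu f$ achieves this order for all jointly definable losses with second moments (Theorem~\ref{thm:upper}).
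\end{enumerate}

Thus an arbitrarily small Kullback--Leibler ball can destroy the consistency of stationary points, and any finite cap on the density restores it for definable losses. The closest earlier results concern function values, gradients at one point, or smooth losses. We compare them with ours in Section~\ref{sec:appl}.

Section~\ref{sec:prel} collects definitions and assumptions. Section~\ref{sec:slln} treats the strong law, and Section~\ref{sec:rate} treats rates. Section~\ref{sec:appl} draws consequences for stationary points and specific divergences, and Section~\ref{sec:end} concludes.

\paragraph{Notation.}
We write $t_+=\max\{t,0\}$, $t_-=\max\{-t,0\}$, and $\one_A$ for the indicator of $A$. The Euclidean norm is $\|\cdot\|$, and $\|\cdot\|_2$ and $\|\cdot\|_\infty$ are the norms of $L^2(P)$ and $L^\infty(P)$. The limiting and Clarke subdifferentials are $\partial$ and $\csub$, and $d_H$ is the Hausdorff distance. When the law varies, we write $R_Pf$ for $Rf$.

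\section{Preliminaries}\label{sec:prel}

\subsection{The Lipschitz pseudometric}

For $0\in X\subset\R^d$, let $\glip_X h$ be the least Lipschitz constant of $h$ on $X$, and put
\[
d_X(h,g)=\max\{|h(0)-g(0)|,\ \glip_X(h-g)\}.
\]
If $X$ is open and $h,g$ are Lipschitz on $X$, then \cite[Proposition~5.2]{TR26} gives
\begin{equation}\label{eq:subd}
\sup_{x\in X}d_H(\csub h(x),\csub g(x))\le\sup_{x\in X}d_H(\partial h(x),\partial g(x))\le d_X(h,g).
\end{equation}
An \emph{estimator} is a real function $\widehat R^\nu(\xi^1,\ldots,\xi^\nu;x)$ that is measurable in the sample and locally Lipschitz in $x\in\R^d$. It may depend on $f$, $\varphi$, and $r$.

\subsection{Divergence balls}

Throughout, $r>0$ is fixed and $\varphi:\R\to[0,\infty]$ is convex and lower semicontinuous, with $\varphi(1)=0$. Its domain $\dom\varphi=\{\varphi<\infty\}$ lies in $[0,\infty)$ and has endpoints $a<1<b\le\infty$. As in \eqref{eq:rho}, the ball contains only laws that are absolutely continuous with respect to its center. We call the admissible $w$ in \eqref{eq:rho} \emph{feasible weights}.

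We use $\rho_P(V)$ only when $V$ is bounded, or when $b<\infty$ and $V$ is integrable. The functional is then finite and sublinear, and $\rho_P(V+t)=\rho_P(V)+t$ for $t\in\R$. By Jensen's inequality, $\E_P[w\mid V]$ is feasible whenever $w$ is. Hence $\rho_P(V)$ depends only on the law of $V$. If $b<\infty$, then
\begin{equation}\label{eq:L1}
|\rho_P(V)-\rho_P(V')|\le b\,\E_P|V-V'|.
\end{equation}

If $\dom\varphi$ is compact, then $\varphi$ is continuous on $[a,b]$, and we define the \emph{critical radius}
\[
\bar r=\frac{b-1}{b-a}\,\varphi(a)+\frac{1-a}{b-a}\,\varphi(b).
\]
This is the height at $1$ of the chord of $\varphi$ over $[a,b]$. For $r\ge\bar r$, every $[a,b]$-valued weight with mean one is feasible. Conditional value-at-risk (CVaR) is the case in which $\varphi=0$ on $\dom\varphi=[0,b]$.

\subsection{Definability and empirical processes}

The next two conditions are Assumptions~3.1 and~3.5 of \cite{TR26}.

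\begin{assumption}[integrability]\label{as:int}
One has $0\in X$, each $f(\cdot,x)$ is measurable, and $f(\cdot,0)$ is integrable. For some integrable $L:\Xi\to[0,\infty)$, almost every $f(\xi,\cdot)$ is $L(\xi)$-Lipschitz on $X$.
\end{assumption}

A structure has NIP exactly when each of its formulas defines, as the parameters vary, a class of sets of finite Vapnik--Chervonenkis (VC) dimension \cite{Laskowski}. All o-minimal structures have NIP.

\begin{assumption}[definability]\label{as:def}
There are a countable dense set $Q\subset X$ and countably many $P$-measurable sets $\Xi_\ell$, $\ell\in I$, whose union has probability one. For each $\ell$ there is a formula $\theta_\ell(x,t;z)$ in an NIP expansion of the real field such that every $\xi\in\Xi_\ell$ has a parameter $z_\ell(\xi)$ with
\[
\{t\in\R\mid\theta_\ell(x,t;z_\ell(\xi))\}=\{f(\xi,x)\},\qquad x\in Q.
\]
\end{assumption}

If $f$ is \emph{jointly definable}, meaning that its graph is definable in one such structure, then Assumption~\ref{as:def} holds with $|I|=1$ for every $P$. This includes every semialgebraic $f$.

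We use two facts about a countable class $\mathcal H$ of measurable functions whose subgraphs form a VC class and which has a measurable envelope $F$; see \cite[Theorems~2.4.3, 2.6.7, and~2.14.1]{VW}. The quantity $\sup_{h\in\mathcal H}|\E_{P^\nu}h-\E_Ph|$ tends to zero almost surely if $F$ is integrable. Its expectation is at most $C\|F\|_2\nu^{-1/2}$, where $C$ depends only on the VC dimension.

\section{Robust SLLNs in the Lipschitz Pseudometric}\label{sec:slln}

\subsection{Main results}

The positive result needs neither smoothness nor strict convexity of $\varphi$.

\begin{theorem}[compact domain]\label{thm:slln}
If $\dom\varphi$ is compact and Assumptions~\ref{as:int} and~\ref{as:def} hold, then $d_X(R^\nu f,Rf)\to0$, $\PP$-a.s.
\end{theorem}

For every remaining divergence, even the consistency of local minimizers fails.

\begin{theorem}[noncompact domain]\label{thm:fail}
Suppose that $\dom\varphi$ is not compact. Let $\Xi=(0,1]\times\{0,1\}$ and $X=\R^2$. There are a constant $c>0$, a law $P$, and a semialgebraic $f:\Xi\times\R^2\to\R$, with $f(\xi,0)=0$ and every $f(\xi,\cdot)$ $4$-Lipschitz, such that the following hold.
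\begin{enumerate}
\item $\dist(0,\csub Rf(x))\ge c$ for every $x\in\R^2$.
\item Almost surely, $R^\nu f$ has a local minimizer $\bm x^\nu$ for all large $\nu$, and $\bm x^\nu\to0$. In particular, $\liminf_\nu d_X(R^\nu f,Rf)\ge c$.
\item For every sequence of estimators, there is a law $P'$ on $\Xi$ such that $d_X(\widehat R^\nu,R_{P'}f)$ does not tend to zero in probability under sampling from $P'$.
\end{enumerate}
\end{theorem}

For expectations, separability can replace definability \cite[Theorem~3.6]{TR26}. This is no longer so for any divergence ball.

\begin{proposition}[separability]\label{prop:sep}
Let $X=\R^2$. There are $P$ and $f$ satisfying Assumption~\ref{as:int}, with $L$ bounded and $f(\xi,0)=0$, whose slices $f(\xi,\cdot)$ are $C^\infty$ and lie in a $d_X$-separable linear space, such that for every $\varphi$ and $r$,
\[
\liminf_{\nu\to\infty}d_X(R^\nu f,Rf)>0,\qquad\PP\text{-a.s.}
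\]
\end{proposition}

The proof of Theorem~\ref{thm:slln} compares the optimal weights themselves, since their multipliers need not be stable. The population and sample weights are monotone functions of the loss that cross at most once. They also nearly share two moments, the mean and the divergence. These facts force them to be close in $L^1$, at every scale of the loss. Compactness of the domain is what makes both moments insensitive to rare events. Without it, a rare event can absorb a fixed part of the mass or of the divergence budget, and Theorem~\ref{thm:fail} exploits this.

\subsection{Proofs}

\subsubsection{Stability of optimal weights}

Assume that $\dom\varphi=[a,b]$ is compact, and put $K=b+\varphi(a)+\varphi(b)$. Since $0\le\varphi\le K$ on $[a,b]$, for $h>0$ one has
\begin{equation}\label{eq:slope}
s\in[a+h,b-h],\quad\zeta\in\partial\varphi(s)\quad\Longrightarrow\quad|\zeta|\le K/h.
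\end{equation}
Let $\psi(\zeta)$ be the smallest maximizer of $s\mapsto\zeta s-\varphi(s)$. The function $\psi$ is nondecreasing and left-continuous, with limits $a$ and $b$ at $-\infty$ and $\infty$. Moreover, $\zeta\in\partial\varphi(\psi(\zeta))$, and the maximizer is unique except at the countably many jumps of $\psi$.

\begin{lemma}[optimal weights]\label{lem:form}
Let $\mu$ be an atomless law on $\R$ with finite mean. Problem \eqref{eq:rho} for the identity $v\mapsto v$ under $\mu$ has an optimal weight of the following form.
\begin{enumerate}
\item If $r\ge\bar r$, then $w(v)=a+(b-a)\one_{\{v>t\}}$ for some $t$.
\item If $r<\bar r$, then $w(v)=\psi(\alpha v+\beta)$ for some $\alpha>0$ and $\beta\in\R$, and $\E_\mu\varphi(w)=r$.
\end{enumerate}
\end{lemma}

\begin{proof}
In (a), choose $t$ so that $\E_\mu w=1$. Then $w$ is feasible and maximizes $s(v-t)$ over $s\in[a,b]$ pointwise, so it is optimal.

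In (b), the feasible weights form a weakly compact subset of $L^2(\mu)$. The objective is weakly continuous on this set, because the weights are uniformly bounded and $v$ is integrable. Let $w$ be a maximizer. As a function of the right-hand sides of the two constraints, the optimal value is concave, finite near $(1,r)$, and nondecreasing in the second argument. It therefore has a supergradient $(t,\lambda)$ at $(1,r)$, with $\lambda\ge0$. For every measurable $\widetilde w$ with values in $[a,b]$,
\[
\E_\mu[\widetilde wv]\le\E_\mu[wv]+t(\E_\mu\widetilde w-1)+\lambda(\E_\mu\varphi(\widetilde w)-r).
\]
Taking $\widetilde w=w$ gives $\lambda(\E_\mu\varphi(w)-r)=0$. Consequently, $w(v)$ maximizes $s(v-t)-\lambda\varphi(s)$ over $[a,b]$ for almost every $v$. If $\lambda=0$, then $w\in\{a,b\}$ almost everywhere, and $\E_\mu\varphi(w)=\bar r>r$, which is impossible. Hence $\lambda>0$ and the constraint is active. As $\mu$ is atomless, $w(v)=\psi((v-t)/\lambda)$ almost everywhere.
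\end{proof}

\begin{lemma}[single crossing]\label{lem:cross}
Let $\mu,\mu'$ be atomless laws with finite means such that $|\mu((t,\infty))-\mu'((t,\infty))|\le\delta$ for all $t$. Let $w,w'$ be their weights from Lemma~\ref{lem:form}. The following hold, with $\omega$ and $C$ depending only on $\varphi$ and $r$.
\begin{enumerate}
\item $\E_\mu|w'-w|\le\omega(\delta)$, where $\omega$ is nondecreasing and $\omega(\delta)\to0$ as $\delta\to0$.
\item If $r\ge\bar r$, or if $\varphi$ is piecewise affine with finitely many pieces, then one can take $\omega(\delta)=C\delta$.
\item In the cases of \textnormal{(b)}, and also if $\varphi$ is strongly convex, $\E_\mu(w'-w)^2\le C\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $D=w'-w$. Integration over level sets shows that the means of a bounded monotone function under $\mu$ and $\mu'$ differ by at most $\delta$ times its oscillation. Since $\E_\mu w=1=\E_{\mu'}w'$,
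\begin{equation}\label{eq:m1}
|\E_\mu D|\le K\delta.
\end{equation}
If $D$ does not change sign, this gives $\E_\mu|D|\le K\delta$ and $\E_\mu D^2\le bK\delta$. That covers $r\ge\bar r$.

Suppose that $r<\bar r$. Write $w=\psi(\zeta)$ and $w'=\psi(\zeta')$, where $\zeta(v)=\alpha v+\beta$ and $\zeta'(v)=\alpha'v+\beta'$. We may assume $\alpha\ne\alpha'$, as otherwise $D$ does not change sign. The function $\varphi(w')=\varphi(\min\{w',1\})+\varphi(\max\{w',1\})$ is a sum of two monotone functions, and both divergence constraints are active. Hence
\begin{equation}\label{eq:m2}
|\E_\mu[\varphi(w')-\varphi(w)]|\le K\delta.
\end{equation}

\emph{Parts \textnormal{(a)} and \textnormal{(b)}.} We use only \eqref{eq:m1} and \eqref{eq:m2}, which are symmetric in $w$ and $w'$, so assume $\alpha'>\alpha$. The lines $\zeta$ and $\zeta'$ meet at a point $v_0$, with common value $\zeta_0$. Define
\[
\chi(s)=\varphi(s)-\zeta_0s-\min\nolimits_{s'}\{\varphi(s')-\zeta_0s'\},
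\]
and let $[s_1,s_2]$ be the zero set of $\chi$. Monotonicity gives
\[
s_2\le w\le w'\quad\text{on }\{v>v_0\},\qquad w'\le w\le s_1\quad\text{on }\{v<v_0\}.
\]
Since increments of a convex function increase, it follows that
\[
\chi(w')-\chi(w)\ge\chi(s_2+D_+)+\chi(s_1-D_-).
\]
Let $m=\min\{\E_\mu D_+,\E_\mu D_-\}$, so that $\E_\mu|D|\le2m+K\delta$ by \eqref{eq:m1}. If $0<h\le m$, then $a+h\le s_1\le s_2\le b-h$, and $|\zeta_0|\le K/h$ by \eqref{eq:slope}. Jensen's inequality, together with \eqref{eq:m1} and \eqref{eq:m2}, yields
\begin{equation}\label{eq:second}
K(1+|\zeta_0|)\delta\ge\chi(s_2+h)+\chi(s_1-h)\ge\varphi(s_2+h)+\varphi(s_2-h)-2\varphi(s_2).
\end{equation}
The last step uses $\chi(s_1-h)\ge\chi(s_2-h)$ and $\chi(s_2)=0$.

Let $S_h$ be the compact set of points of $[a+h,b-h]$ that have no neighborhood on which $\varphi$ is affine. Since $s_2$ is the largest minimizer of $\chi$, it lies in $S_h$. The second difference in \eqref{eq:second} is continuous and positive on $S_h$, so it has a positive lower bound depending only on $h$ and $\varphi$. Thus $m\ge h$ is impossible once $\delta$ is small in terms of $h$ and $\varphi$. This proves (a).

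If $\varphi$ is piecewise affine and $m>0$, take $h=m$. Then $s_2$ is an interior breakpoint, and $|\zeta_0|$ is at most the largest absolute slope of $\varphi$. The second difference is at least $m$ times the smallest jump in slope. Hence $m\le C\delta$, which proves (b).

\emph{Part \textnormal{(c)}.} In the cases of (b), use $D^2\le b|D|$. If $\varphi$ is strongly convex, then for some $\kappa>0$,
\[
\varphi(w')-\varphi(w)\ge\zeta D+\kappa D^2,\qquad\varphi(w)-\varphi(w')\ge-\zeta'D+\kappa D^2.
\]
Average these inequalities with coefficients $\lambda=\alpha'/(\alpha+\alpha')$ and $1-\lambda$. The function $e=\lambda\zeta-(1-\lambda)\zeta'$ is constant, so integration gives
\[
\kappa\,\E_\mu D^2\le K(1+|e|)\delta.
\]
It remains to bound $e$. Let $G$ be the chord of $\varphi$ over $[a,b]$ minus $\varphi$. Then $G$ is continuous, $0\le G\le K$, $G(a)=G(b)=0$, and $\E_\mu G(w)=\bar r-r$. Choose $h>0$ such that $G\le(\bar r-r)/2$ outside $[a+2h,b-2h]$. Then $w$ lies in this interval with probability at least $(\bar r-r)/(2K)$. By (a) and Markov's inequality, there is $\delta_0>0$ such that, if $\delta\le\delta_0$, some $v$ has both $w(v)$ and $w'(v)$ in $[a+h,b-h]$. Evaluating $e$ at this point and using \eqref{eq:slope} gives $|e|\le K/h$. For $\delta>\delta_0$, the bound $D^2\le b^2$ suffices.
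\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:slln}}\label{sec:pfslln}

For distinct $x,y\in Q$ and $\lambda\in[0,1]$, define
\[
g=\frac{f(\cdot,x)-f(\cdot,y)}{\|x-y\|},\qquad V_\lambda=\lambda f(\cdot,x)+(1-\lambda)f(\cdot,y).
\]
With suprema over all such $x,y$ and all rational $\lambda\in[0,1]$ and $t$, put
\[
\bm\delta^\nu=\sup|P^\nu(V_\lambda>t)-P(V_\lambda>t)|,\qquad
\bm\eps^\nu=\sup\bigl|\E_{P^\nu}[g\one_{\{V_\lambda>t\}}]-\E_P[g\one_{\{V_\lambda>t\}}]\bigr|.
\]
If $X=\{0\}$, only Step~3 below is needed.

\emph{Step 1: both discrepancies vanish.} Choose disjoint sets $B_\ell\subset\Xi_\ell$ in $\mathcal A$, of total probability one, on which the Lipschitz bound holds. For $\xi\in B_\ell$, each of the conditions
\[
e<\one_{\{V_\lambda>t\}}(\xi),\qquad e<g(\xi)\one_{\{V_\lambda>t\}}(\xi)
\]
is expressed by one formula built from $\theta_\ell$ and the ordered field operations. Its variables are $(z_\ell(\xi),e)$ and its parameters are $(x,y,\lambda,t)$. By NIP, it defines a VC class. Taking preimages and adjoining a fixed set preserve this property. Hence the functions $\one_{\{V_\lambda>t\}}\one_{B_\ell}$ and $g\one_{\{V_\lambda>t\}}\one_{B_\ell}$ form countable VC-subgraph classes with envelopes $1$ and $L$. Their VC dimensions are bounded in terms of $\theta_\ell$ and its structure alone.

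Let $B$ be a finite union of the $B_\ell$. Apply the uniform law on each piece of $B$ and the envelope bound outside $B$. Almost surely,
\[
\limsup\nolimits_\nu(\bm\delta^\nu+\bm\eps^\nu)\le2\,\E_P[(1+L)\one_{\Xi\setminus B}].
\]
Letting $B$ increase shows that $\bm\delta^\nu\to0$ and $\bm\eps^\nu\to0$.

\emph{Step 2: increments.} Fix a sample in $\bigcup_\ell B_\ell$, distinct $x,y\in Q$, and $\tau>0$. Adjoin to both $P$ and $P^\nu$ an independent variable $U$ that is uniform on $[0,1]$, keeping the same names for the product laws. Then $W_\lambda=V_\lambda+\tau U$ is atomless under both.

The bounds $\bm\delta^\nu$ and $\bm\eps^\nu$ remain valid with $W_\lambda$ in place of $V_\lambda$, for all $\lambda\in[0,1]$ and $t\in[-\infty,\infty]$. For rational $\lambda$, extend the bounds for $V_\lambda$ to all $t$ by dominated convergence and then integrate over $U$. The resulting expressions are continuous in $\lambda$, which gives the general case.

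Let $w_\lambda$ and $w_\lambda^\nu$ be the weights from Lemma~\ref{lem:form} for the two laws of $W_\lambda$, each evaluated at $W_\lambda$. The function $\lambda\mapsto\rho_P(W_\lambda)$ is convex and Lipschitz, and $\|x-y\|\,\E_P[gw_\lambda]$ is a subgradient at $\lambda$. The same holds for $P^\nu$ and $w_\lambda^\nu$. Now $w_\lambda^\nu=\int_0^b\one_{\{w_\lambda^\nu>s\}}\,ds$, and each of these level sets has the form $\{W_\lambda>t\}$. Therefore
\[
\bigl|\E_{P^\nu}[gw_\lambda^\nu]-\E_P[gw_\lambda]\bigr|\le b\bm\eps^\nu+\E_P\bigl[L|w_\lambda^\nu-w_\lambda|\bigr].
\]
Bound the last term by Lemma~\ref{lem:cross}(a), after truncating $L$ at a level $N$. This bounds the derivative of $\rho_{P^\nu}(W_\lambda)-\rho_P(W_\lambda)$ at almost every $\lambda$. Integrate over $[0,1]$ and let $\tau\to0$. Both $Rf$ and $R^\nu f$ are continuous on $X$ by \eqref{eq:L1}, so the estimate extends from $Q$ to $X$:
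\begin{equation}\label{eq:transfer}
\glip_X(R^\nu f-Rf)\le b\bm\eps^\nu+N\omega(\bm\delta^\nu)+b\,\E_P[L\one_{\{L>N\}}].
\end{equation}
By Step~1, the left-hand side tends to zero almost surely: let $\nu\to\infty$ and then $N\to\infty$. When Lemma~\ref{lem:cross}(c) applies, the Cauchy--Schwarz inequality gives instead
\begin{equation}\label{eq:transfer2}
\glip_X(R^\nu f-Rf)\le b\bm\eps^\nu+\|L\|_2(C\bm\delta^\nu)^{1/2}.
\end{equation}

\emph{Step 3: the value at the origin.} Let $V=f(\cdot,0)$. Couple its two laws through their quantile functions and use \eqref{eq:L1}. For every $T\ge0$,
\begin{equation}\label{eq:value}
\begin{aligned}
b^{-1}|R^\nu f(0)-Rf(0)|&\le\int_\R|P^\nu(V>t)-P(V>t)|\,dt\\
&\le2T\sup\nolimits_t|P^\nu(V>t)-P(V>t)|+(\E_{P^\nu}+\E_P)(|V|-T)_+.
\end{aligned}
\end{equation}
The upper limit of the right-hand side is almost surely $2\E_P(|V|-T)_+$, which tends to zero as $T\to\infty$. \qed

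\subsubsection{Proof of Theorem~\ref{thm:fail}}\label{sec:pffail}

Write $\xi=(u,z)$. Given $p\in(0,1)$ and a law $\pi$ on $(0,1]$, let $P_\pi$ be the law under which $u\sim\pi$ and $z\sim\mathrm{Bernoulli}(p)$ are independent. Put
\[
t(x)=\min\{(x_1)_+,\bar t\,\},\qquad \bar t\in(0,1].
\]
We choose $p,\bar t,f,c$, and $\pi_0$ so that (a) and the first assertion of (b) hold for $P=P_{\pi_0}$. The second assertion of (b) then follows from \eqref{eq:subd}. For use in (c), we also establish two properties:
\begin{enumerate}[label=(P\arabic*)]
\item If $\pi\ge\eps\pi_0$ for some $\eps>0$, then $\dist(0,\csub R_{P_\pi}f(0))\ge c$.
\item If $\pi((0,\eps))=0$ for some $\eps>0$, then $0\in\csub R_{P_\pi}f(0)$.
\end{enumerate}

\paragraph{Linear growth.}
Suppose first that $k=\lim_{s\to\infty}\varphi(s)/s<\infty$. Choose $m\in(0,1)$ with $\varphi(1-m)+km\le r$. Since $\varphi(s+h)\le\varphi(s)+kh$ for $h\ge0$, the weight $1-m+m\one_B/P(B)$ is feasible for every law $P$ and every $B$ with $P(B)>0$. Hence
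\begin{equation}\label{eq:sup}
\rho_P(V)\ge m\operatorname{ess\,sup}V\qquad\text{for bounded }V\ge0.
\end{equation}
Take $p=1/2$, $\bar t=1$, $c=m/2$, $\pi_0$ uniform, and
\[
f(\xi,x)=(t(x)-u)_+-m\,t(x)+cx_1.
\]
For any law $P$, let $u_*$ be the essential infimum of $u$. The convex function $t\mapsto\rho_P((t-u)_+)$ vanishes up to $u_*$, and by \eqref{eq:sup} its slope is at least $m$ thereafter. Thus $R_Pf$ depends only on $x_1$. Its slope is $c$ on $(-\infty,0)$, is $-c$ on $(0,u_*)$, and is at least $c$ on $(u_*,\infty)$. The case $u_*=0$ gives (a) and (P1). The case $u_*>0$ gives (P2). Applied to $P^\nu$, it also gives (b), with $\bm x^\nu=(\min_{i\le\nu}\bm u^i,0)$.

\paragraph{Superlinear growth.}
Suppose now that $\varphi(s)/s\to\infty$, which includes the case $b<\infty$. For each $\eps>0$ there is $N$ such that $s\le N+\eps\varphi(s)$ for all $s$. Hence, uniformly over laws $P$, events $A$, and functions $w$,
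\begin{equation}\label{eq:ui}
\E_P[\varphi(w)\one_A]\le r\quad\Longrightarrow\quad\E_P[w\one_A]=o(1)\quad\text{as }P(A)\to0.
\end{equation}
Because $\dom\varphi$ is not compact and $\varphi$ is lower semicontinuous, $\varphi(s)\to\infty$ as $s\uparrow b$ or as $s\downarrow a$. Put $\sigma=1$ in the first case and $\sigma=-1$ otherwise. For $v>0$, let $s(v)\in(a,b)$ be the unique point with $\sigma(s(v)-1)>0$ and $\varphi(s(v))=v$. This function is continuous and strictly monotone, and $s(v)/v\to0$ as $v\to\infty$.

We first choose the coefficient of the ordinary, nonrare part of the loss. Let $Z=\sigma(z-p)$. A mean-one weight that depends only on $z$ is determined by its value $s$ at $z=1$. It gives $Z$ the mean $\sigma p(s-1)$, and its divergence is
\[
J(s)=p\,\varphi(s)+(1-p)\,\varphi\Bigl(\frac{1-ps}{1-p}\Bigr).
\]
Fix $p$ so small that $s^*=s(2r/p)$ satisfies $(1-ps^*)/(1-p)\in(a,b)$. This is possible since $ps^*\to0$ as $p\to0$. The convex function $J$ is then continuous between $1$ and $s^*$, with $J(1)=0$ and $J(s^*)\ge2r$. Thus the worst-case mean of $Z$ at radius $r'\in(0,r]$ is $\gamma(r')=p|s-1|$, where $s$ is the unique point of this segment with $J(s)=r'$. In particular, $\gamma$ is continuous and strictly increasing. Fix $\gamma_0$ and $\eta$ with
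\[
0<\gamma(7r/8)<\gamma_0<\eta<\gamma(r)\le1.
\]
Take $r'<r$ with $\gamma(r')>\eta$, and let $s$ be the corresponding point. If $\widehat{\bm p}$ is the sample frequency of $z=1$, the weight with values $s$ and $(1-\widehat{\bm p}s)/(1-\widehat{\bm p})$ is eventually feasible for $P^\nu$. It shows that
\begin{equation}\label{eq:sampleZ}
\liminf\nolimits_\nu\rho_{P^\nu}(Z)>\eta,\qquad\PP\text{-a.s.}
\end{equation}
The next lemma says that a rare event lowers the marginal cost of $Z$ from $\gamma(r)$ to at most $\gamma_0$.

\begin{lemma}[masking by a rare event]\label{lem:mask}
There are $q_0>0$ and a nondecreasing $\Gamma:(0,1]\to(0,\infty)$ with the following property. If $t\in(0,1]$, $\pi((0,t))\le q_0$, and $q=\pi((0,t/2])>0$, then
\[
H_t(\beta)=\rho_{P_\pi}\bigl(\sigma(t-u)_++\beta Z\bigr)
\]
is $\gamma_0$-Lipschitz on $[0,t\Gamma(q)]$.
\end{lemma}

\begin{proof}
Write $\E=\E_{P_\pi}$, $A=\{u<t\}$, and $Y=\sigma(t-u)_+$. Define
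\[
\Gamma(q)=\min_{q\le q'\le1}\frac{q'}4\Bigl|s\Bigl(\frac r{2q'}\Bigr)-s\Bigl(\frac r{4q'}\Bigr)\Bigr|>0.
\]
We claim that, if $q_0$ is small enough, every feasible $w$ satisfies
\begin{align}
\E[\varphi(w)\one_A]\ge r/8\quad&\Longrightarrow\quad\E[wZ]\le\gamma_0,\label{eq:spent}\\
\E[\varphi(w)\one_A]<r/8\quad&\Longrightarrow\quad\E[wY]\le H_t(0)-t\Gamma(q).\label{eq:unspent}
\end{align}

Suppose that \eqref{eq:spent} fails along a sequence of triples $(\pi,t,w)$ with $P_\pi(A)\to0$. The pairs $(\E[w\mid A^c,z=j])_{j=0,1}$ are bounded, so a subsequence converges. By \eqref{eq:ui} and the independence of $A$ and $z$, the limit is a mean-one weight that gives $Z$ a mean of at least $\gamma_0$. By Jensen's inequality and lower semicontinuity, its divergence is at most $7r/8$. This contradicts $\gamma(7r/8)<\gamma_0$.

For \eqref{eq:unspent}, let $s'=s(r/(4q))$ and $s''=s(r/(2q))$. If $\sigma w\ge\sigma s'$, then $\varphi(w)\ge r/(4q)$. By Markov's inequality, the event
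\[
B=\{u\le t/2,\ \sigma w<\sigma s'\}
\]
therefore has probability between $q/2$ and $q$. Let $\widetilde w$ equal $s''$ on $B$, equal $w$ on $A\setminus B$, and be constant on $A^c$, with $\E\widetilde w=1$. Then $\E[\varphi(\widetilde w)\one_A]\le5r/8$. By \eqref{eq:ui}, the constant tends to $1$ uniformly as $q_0\to0$, so $\widetilde w$ is feasible when $q_0$ is small. Since $Y=0$ on $A^c$,
\[
H_t(0)-\E[wY]\ge\E[(\widetilde w-w)Y]\ge\frac q2\,|s''-s'|\,\frac t2\ge t\Gamma(q).
\]
This proves the claim.

Weights that depend only on $u$ show that $H_t(\beta)\ge H_t(0)$. Being convex, $H_t$ is thus nondecreasing on $[0,\infty)$. Let $0\le\beta'<\beta<t\Gamma(q)$, and let $w$ be $\eps$-optimal for $H_t(\beta)$, where $0<\eps<t\Gamma(q)-\beta$. As $|Z|\le1$,
\[
\E[wY]\ge H_t(\beta)-\eps-\beta>H_t(0)-t\Gamma(q).
\]
By \eqref{eq:unspent} and \eqref{eq:spent}, $\E[wZ]\le\gamma_0$. Using the same weight at $\beta'$ gives $H_t(\beta)-H_t(\beta')\le(\beta-\beta')\gamma_0+\eps$. Let $\eps\to0$, and use continuity at the right endpoint.
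\end{proof}

Choose $t_j\in(0,1]$ with $t_j\le\Gamma(4^{-j})$ and $t_{j+1}\le t_j/2$, and let $\pi_0$ put mass $2^{-j}$ at $t_j$ for $j\ge1$. If $\pi\ge\eps\pi_0$ and $t\in(t_{j+1},t_j]$, then $\pi((0,t/2])\ge\eps2^{-j-2}\ge4^{-j}$ for large $j$. Hence every such $\pi$ satisfies
\begin{equation}\label{eq:tail}
\pi((0,t))\le q_0\qquad\text{and}\qquad\Gamma\bigl(\pi((0,t/2])\bigr)\ge t
\end{equation}
for all small $t>0$. Choose $\bar t$ so that $\pi_0$ satisfies \eqref{eq:tail} on $(0,\bar t\,]$. Put $c=\eta-\gamma_0$ and
\begin{equation}\label{eq:loss}
f(\xi,x)=\sigma(t(x)-u)_++\sigma(z-p)\min\{|x_2|,t(x)^2\}+\eta x_2.
\end{equation}
This function is semialgebraic, vanishes at $x=0$, and is $4$-Lipschitz in $x$. Moreover,
\[
R_{P_\pi}f(x)=H_{t(x)}\bigl(\min\{|x_2|,t(x)^2\}\bigr)+\eta x_2.
\]
The first term is zero when $t(x)=0$. By Lemma~\ref{lem:mask}, it is $\gamma_0$-Lipschitz in $x_2$ whenever $t(x)$ satisfies \eqref{eq:tail}. For $\pi=\pi_0$, every gradient of $R_{P_\pi}f$, and hence every Clarke subgradient, therefore has second coordinate at least $c$. For $\pi\ge\eps\pi_0$, the same holds near the origin. This proves (a) and (P1).

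Let $\bm m^\nu=\min\{\bm u^1,\ldots,\bm u^\nu,\bar t\,\}$. It is positive and, under $\pi_0$, tends to zero almost surely. On the open set $\{0<x_1<\bm m^\nu,\ |x_2|<x_1^2\}$, the first term of \eqref{eq:loss} vanishes at every sample point. There,
\[
R^\nu f(x)=\rho_{P^\nu}(Z)|x_2|+\eta x_2.
\]
By \eqref{eq:sampleZ}, the point $\bm x^\nu=(\bm m^\nu/2,0)$ is eventually a local minimizer, which proves (b). If $\pi((0,\eps))=0$, the same calculation applies to $R_{P_\pi}f$, with $\rho_{P_\pi}(Z)=\gamma(r)>\eta$. Its local minimizers accumulate at the origin, and outer semicontinuity of $\csub$ gives (P2).

\paragraph{Arbitrary estimators.}
It remains to deduce (c) from (P1) and (P2). We use the Baire category method, as in Le Cam and Schwartz \cite{LeCamSchwartz}. For locally Lipschitz $h$, let
\[
S(h)=\min\{c,\dist(0,\csub h(0))\}.
\]
The statistic $S(\widehat R^\nu)$ is measurable. Indeed, $\dist(0,\csub h(0))=\sup_{\|v\|\le1}-h^\circ(0;v)$, and both this supremum and the Clarke derivative $h^\circ$ can be computed from countably many values of $h$.

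If (c) failed, then \eqref{eq:subd} and bounded convergence would give
\[
\E_{P_\pi^{\otimes\nu}}S(\widehat R^\nu)\to S(R_{P_\pi}f)\qquad\text{for every }\pi.
\]
The laws on $(0,1]$ form a complete metric space under total variation, and the left-hand side is continuous in $\pi$. By Baire's theorem, its pointwise limit has a point of continuity. However, the laws in (P1) are dense, by mixing with $\pi_0$. So are the laws in (P2), by moving the mass of $(0,\eps)$ to $1$. The limit equals $c$ on the first set and $0$ on the second, a contradiction. \qed

\subsubsection{Proof of Proposition~\ref{prop:sep}}

We adapt the random-bit device of \cite{TR25}. Let $\xi=(\xi_0,\xi_1,\ldots)$ consist of independent uniform signs. Take $C^\infty$ functions $h_k$ with disjoint supports in $(0,2)$ and $h_k(1/k)=1$. Choose $\eps_k>0$ with $\eps_k\|h_k\|_{C^k}\le2^{-k}$, and set
\[
f(\xi,x)=\sum\nolimits_{k\ge1}\eps_k\xi_kh_k(x_1)-\xi_0x_2.
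\]
The slices are $C^\infty$ and $2$-Lipschitz. They lie in the closed span of countably many functions, because the series converges in the Lipschitz norm.

At $y^k=(1/k,0)$ and $x^k=(1/k,\eps_k)$, the loss equals $\eps_k\xi_k$ and $\eps_k(\xi_k-\xi_0)$, respectively. Weights that depend only on $\xi_k$ show that $Rf(x^k)\ge Rf(y^k)$. Almost surely, for each $\nu$ there is a $k$ with $\bm\xi_k^i=\bm\xi_0^i$ for all $i\le\nu$. For this $k$, one has $R^\nu f(x^k)-R^\nu f(y^k)=-\eps_k\rho_{P^\nu}(\xi_0)$. Hence $d_X(R^\nu f,Rf)\ge\rho_{P^\nu}(\xi_0)$. Choose $h>0$ with $\varphi\le r$ on $[1-2h,1+2h]$. The feasible weight $1+h(\xi_0-\E_{P^\nu}\xi_0)$ gives $\liminf_\nu\rho_{P^\nu}(\xi_0)\ge h$. \qed

\section{Rates of Convergence}\label{sec:rate}

\subsection{Main results}

For the linear loss $\langle\xi,x\rangle$ and the ordinary expectation, the Lipschitz error is the error of the sample mean. Its expectation is at most $\nu^{-1/2}$ whenever $\E_P\|\xi\|^2\le1$. No divergence ball allows such a bound.

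\begin{theorem}[fourth-root lower bound]\label{thm:lower}
Let $\Xi=X=\R^3$ and $f(\xi,x)=\langle\xi,x\rangle$. For every $\varphi$ and $r$, there is $c>0$ such that the following hold.
\begin{enumerate}
\item For every $\nu$ and every estimator, some finitely supported law $P$ with $\E_P\|\xi\|^2\le1$ satisfies
\[
\PP\bigl(d_X(\widehat R^\nu,R_Pf)\ge c\nu^{-1/4}\bigr)\ge\tfrac14.
\]
If $\dom\varphi$ is not compact, then $c\nu^{-1/4}$ can be replaced by $c$.
\item Suppose that $\varphi$ is strictly convex with compact domain and that $r<\bar r$. Then $P$ in \textnormal{(a)} can be supported on four fixed unit vectors. There is also one law on these vectors, independent of $\nu$, for which
\[
\liminf_{\nu\to\infty}\PP\bigl(d_X(R^\nu f,Rf)\ge c\nu^{-1/4}\bigr)>0.
\]
\end{enumerate}
\end{theorem}

The matching upper bound places the same hypotheses on the loss as \cite[Theorem~3.8]{TR26}.

\begin{theorem}[rate of convergence]\label{thm:upper}
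Suppose that $\dom\varphi$ is compact and that Assumptions~\ref{as:int} and~\ref{as:def} hold with $I$ finite. The following hold, with $C$ depending only on $\varphi$, $r$, and the formulas and structures in Assumption~\ref{as:def}.
\begin{enumerate}
\item If $\varphi$ is strongly convex or piecewise affine, or if $r\ge\bar r$, then
\[
\E\,d_X(R^\nu f,Rf)\le C\bigl(\|L\|_2+\|f(\cdot,0)\|_2\bigr)\nu^{-1/4}.
\]
\item If $\varphi$ is piecewise affine, or if $r\ge\bar r$, then
\[
\E\,d_X(R^\nu f,Rf)\le C\bigl(\|L\|_\infty+\|f(\cdot,0)\|_\infty\bigr)\nu^{-1/2}.
\]
\end{enumerate}
\end{theorem}

Bounded data thus restore the square-root rate for CVaR. By Theorem~\ref{thm:lower}(b), they do not restore it for a strictly convex divergence below its critical radius. Some condition on $\varphi$ is needed in Theorem~\ref{thm:upper}(a). For $\varphi(s)=|s-1|^k$ on $[0,2]$, with $k>2$ and $r<1$, Case~1 below with $s_0=1$ gives the larger lower bound $\nu^{-1/(2k)}$.

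\subsection{Proofs}

\subsubsection{Proof of Theorem~\ref{thm:lower}}

We use Le Cam's two-point method \cite[Chapter~2]{Tsybakov}. Suppose that $d_X(R_Pf,R_{P'}f)\ge2\Delta$ and that $P^{\otimes\nu}$ and $P'^{\otimes\nu}$ are within $1/2$ in total variation. The events $\{d_X(\widehat R^\nu,R_Pf)<\Delta\}$ and $\{d_X(\widehat R^\nu,R_{P'}f)<\Delta\}$ are disjoint. Under one of the two laws, the error is therefore at least $\Delta$ with probability at least $1/4$.

\paragraph{Noncompact domain.}
Use the notation of Section~\ref{sec:pffail}. Let $u=1$ under $P$. Under $P'$, let $u=1/2$ with a small probability $q\in(0,1/(2\nu)]$, and $u=1$ otherwise. The product laws are within $1/2$ in total variation. In the linear-growth case, take $\xi=(1-u,0,0)$. Then \eqref{eq:sup} gives $d_X(R_Pf,R_{P'}f)\ge m/2$. In the superlinear case, take $\xi=(\sigma(1-u),Z,0)$ and $q\le q_0$. Along $x=(1,\beta,0)$ with $\beta>0$ small, $R_Pf$ has slope $\gamma(r)$. By Lemma~\ref{lem:mask} with $t=1$, the slope of $R_{P'}f$ is at most $\gamma_0$. In both cases the separation is independent of $\nu$, and the second moments are at most one.

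\paragraph{Compact domain.}
For finitely supported $P$, the function $R_Pf$ is the support function of the compact convex set $\{\E_P[w\xi]\mid w\text{ feasible}\}$. Let $\lex(P)$ be the third coordinate of the lexicographically largest point of this set. The directional derivative of a support function at $x$ is the support function of the face exposed by $x$ \cite[Theorem~23.4 and Corollary~23.5.3]{Rockafellar}. Passing to directional derivatives does not increase the Lipschitz modulus of a difference. Do so at the first and then the second unit vector, and evaluate at the third. This gives
\begin{equation}\label{eq:lex}
|\lex(P)-\lex(P')|\le d_X(R_Pf,R_{P'}f).
\end{equation}

For all small $\delta>0$, we construct $P$ and $P'$ with uniformly bounded second moments such that
\begin{equation}\label{eq:pair}
|\lex(P)-\lex(P')|\ge c_1\sqrt\delta,\qquad\chi^2(P'\|P)\le C_1\delta^2.
\end{equation}
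The product laws are then within $\frac12(\exp(C_1\nu\delta^2)-1)^{1/2}$ in total variation. Taking $\delta$ to be a small multiple of $\nu^{-1/2}$, and rescaling $\xi$ by a constant if necessary, proves (a).

\emph{Case 1: $r<\bar r$ and $\varphi$ is strictly convex.} For $s_0=1$, and hence for all $s_0$ near $1$, the point $(1,r)$ is interior to the triangle with vertices $(s,\varphi(s))$, $s\in\{a,s_0,b\}$. A monotone function is differentiable almost everywhere. We can therefore choose such an $s_0$ at which $\varphi$ is differentiable and, for $s$ near $s_0$,
\begin{equation}\label{eq:quad}
B(s):=\varphi(s)-\varphi(s_0)-\varphi'(s_0)(s-s_0)\le C_2(s-s_0)^2.
\end{equation}
Let $(p_a,p_0,p_b)$ be the barycentric coordinates of $(1,r)$. Let $P$ give the masses $p_a,p_0/2,p_0/2,p_b$ to
\[
(-1,0,0),\qquad(0,0,-1),\qquad(0,0,1),\qquad(1,0,0).
\]
Define $P'$ in the same way from the barycentric coordinates $(p_a',p_0',p_b')$ of $(1,r-\delta)$. The masses differ by $O(\delta)$, so $\chi^2(P'\|P)=O(\delta^2)$.

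Under both laws the weight $(a,s_0,s_0,b)$ is feasible. The maximizers of the first coordinate are thus exactly the feasible weights of the form $(a,s_0-h,s_0+h,b)$. Under $P$, the budget is exhausted at $h=0$. Strict convexity forces $h=0$, and $\lex(P)=0$. Under $P'$, an amount $\delta$ of the budget remains, so \eqref{eq:quad} allows $h=(\delta/C_2)^{1/2}$. Hence $\lex(P')\ge p_0'h$. This proves \eqref{eq:pair} and the first assertion of (b).

\emph{Case 2: $r\ge\bar r$, or $\varphi$ is affine on some interval.} We first find a finitely supported law for $\xi_1$, an atom $A$ of this law, and numbers $s_1<\bar s<s_2$ with the following property. The optimal weights for $\xi_1$ are uniquely determined outside $A$, and on $A$ they are exactly the $[s_1,s_2]$-valued functions with conditional mean $\bar s$.

If $r\ge\bar r$, take $\xi_1=0$ and $(s_1,\bar s,s_2)=(a,1,b)$.

Otherwise, let $[s_1,s_2]$ be a maximal interval on which $\varphi$ is affine. Let $\zeta_0$ be its slope and $\bar s$ its midpoint. Consider the points $(\psi(\zeta),\varphi(\psi(\zeta)))$, where $\zeta$ ranges over the continuity points of $\psi$. Their closure contains the points of the graph over $a$, over $b$, and over the endpoints of every interval $\operatorname{argmax}_s\{\zeta s-\varphi(s)\}$. These intervals cover $(a,b)$, and $\varphi$ is affine on each. The convex hull of the points considered is therefore dense in the convex hull of the graph, and so contains its interior. Since $(1,r)$ is an interior point, for small $p_0>0$ there is a finite convex combination
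\[
(1,r)=p_0(\bar s,\varphi(\bar s))+\sum\nolimits_{j\ge1}p_j\bigl(\psi(\zeta_j),\varphi(\psi(\zeta_j))\bigr),
\]
where each $\zeta_j$ with $j\ge1$ is a continuity point of $\psi$. Let $\xi_1=\zeta_j$ with probability $p_j$, $j\ge0$, and put $A=\{\xi_1=\zeta_0\}$. Every feasible weight satisfies $\E[w\xi_1]\le\E\varphi^*(\xi_1)+r$, where $\varphi^*$ is the convex conjugate. Equality holds exactly when $w$ maximizes $\xi_1s-\varphi(s)$ pointwise and $\E\varphi(w)=r$. The displayed combination shows that equality is attained and yields the required description.

Put $\vartheta=(\bar s-s_1)/(s_2-s_1)\in(0,1)$. Under both $P$ and $P'$, give $\xi_1$ the law just constructed, and set $(\xi_2,\xi_3)=(0,0)$ outside $A$. On $A$, use the conditional probabilities
\[
\begin{array}{c|ccc}
(\xi_2,\xi_3)&(1,0)&(0,\delta^{-1/2})&(-1,0)\\\hline
P&\vartheta&\delta&1-\vartheta-\delta\\
P'&\vartheta-\delta&\delta&1-\vartheta
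\end{array}
\]
The second moments are bounded uniformly in $\delta$, and $\chi^2(P'\|P)=O(\delta^2)$. Among the optimal weights for $\xi_1$, maximizing the second coordinate selects the values $(s_2,s_1,s_1)$ on $A$ under $P$, and $(s_2,s_2,s_1)$ under $P'$. Thus
\[
\lex(P')-\lex(P)=P(A)(s_2-s_1)\sqrt\delta,
\]
which proves \eqref{eq:pair}.

\paragraph{A fixed law.}
To finish (b), take $P$ from Case~1, and let $\widehat{\bm p}_a$ and $\widehat{\bm p}_b$ be the sample frequencies of its first and last atoms. Put $h=(4C_2)^{-1/2}\nu^{-1/4}$. With probability tending to one, there is a unique $\bm e$ for which
\[
(a,\ s_0+\bm e-h,\ s_0+\bm e+h,\ b)
\]
has mean one under $P^\nu$, and $\bm e=O_\PP(\nu^{-1/2})$. For mean-one weights, the divergence constraint is equivalent to $\E_{P^\nu}B(w)\le p_aB(a)+p_bB(b)$. By \eqref{eq:quad}, for large $\nu$ the displayed weight is feasible as soon as $|\bm e|\le h$ and
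\[
(p_a-\widehat{\bm p}_a)B(a)+(p_b-\widehat{\bm p}_b)B(b)\ge\nu^{-1/2}.
\]
The first event has probability tending to one. The second has a positive limiting probability by the central limit theorem, since $B(a)$, $B(b)$, and all the masses are positive. When feasible, this weight maximizes the first two coordinates. Its third coordinate is $p_0h+O_\PP(\nu^{-1/2})$. Now use $\lex(P)=0$ and \eqref{eq:lex}. \qed

\subsubsection{Proof of Theorem~\ref{thm:upper}}

Sum the maximal inequality over the finitely many classes in Step~1 of Section~\ref{sec:pfslln}. This gives $\E\bm\delta^\nu\le C\nu^{-1/2}$ and $\E\bm\eps^\nu\le C\|L\|_2\nu^{-1/2}$. The supremum in \eqref{eq:value} also has expectation at most $C\nu^{-1/2}$.

For (a), take expectations in \eqref{eq:transfer2} and apply Jensen's inequality. In \eqref{eq:value}, choose $T=\|V\|_2\nu^{1/4}$ and use $(|V|-T)_+\le V^2/(4T)$; the case $V=0$ is trivial. For (b), use \eqref{eq:transfer} with $N=\|L\|_\infty$ and Lemma~\ref{lem:cross}(b), and take $T=\|V\|_\infty$ in \eqref{eq:value}. \qed

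\section{Applications}\label{sec:appl}

\subsection{Consistency of stationary points}

Convergence in $d_X$ is much stronger than consistency of stationary points. As requirements on the divergence, however, the two are equivalent.

\begin{corollary}[stationary points]\label{cor:stat}
Fix $\varphi$ and $r$. Consider all dimensions $d$, all laws, and all semialgebraic losses that satisfy Assumption~\ref{as:int} on $X=\R^d$ with $L$ and $f(\cdot,0)$ bounded. The following are equivalent.
\begin{enumerate}
\item The domain of $\varphi$ is compact.
\item In every such problem, $\sup_xd_H(\partial R^\nu f(x),\partial Rf(x))\to0$, $\PP$-a.s.
\item In every such problem, $\PP$-a.s., every limit of local minimizers of $R^\nu f$ as $\nu\to\infty$ is Clarke stationary for $Rf$.
\end{enumerate}
\end{corollary}

\begin{proof}
Theorem~\ref{thm:slln} and \eqref{eq:subd} show that (a) implies (b). Fermat's rule and outer semicontinuity of $\partial Rf$ show that (b) implies (c). Theorem~\ref{thm:fail} shows that (c) implies (a).
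\end{proof}

\subsection{Specific divergences and related work}

To \emph{cap} a divergence is to set $\varphi=\infty$ above some finite $b>1$. The table gives the bounds of Section~\ref{sec:rate} for jointly definable losses. Each entry $\nu^{-1/4}$ is minimax optimal for the linear loss.

\begin{center}\small
\begin{tabular}{lccc}
\toprule
Divergence & Strong law & Second moments & Bounded data\\
\midrule
Kullback--Leibler (KL), $\chi^2$, Hellinger, total variation & fails & -- & --\\
Reverse KL, capped or not & fails & -- & --\\
Capped KL, $\chi^2$, or Hellinger, with $r<\bar r$ & holds & $\nu^{-1/4}$ & $\nu^{-1/4}$\\
CVaR, capped total variation & holds & $\nu^{-1/4}$ & $\nu^{-1/2}$\\
\bottomrule
\end{tabular}
\end{center}

The second row shows that bounded weights are not enough: capped reverse KL has domain $(0,b]$. For KL and $\chi^2$, the counterexample needs no specially designed distribution, and its local minimizers can be made strict.

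\begin{example}[strict local minimizers]\label{ex:kl}
Let $\varphi(s)=s\log s-s+1$ or $\varphi(s)=(s-1)^2$ on $[0,\infty)$. In Section~\ref{sec:pffail}, one has $\sigma=1$ and $s(2v)-s(v)\ge v/\varphi'(s(2v))\to\infty$. Hence $\Gamma(q)/q\to\infty$ as $q\to0$. The uniform law therefore satisfies \eqref{eq:tail} for small $t$ and can serve as $\pi_0$.

Subtract $t(x)^3$ from \eqref{eq:loss}. Slopes in $x_2$ do not change, so $Rf$ still has no stationary point. The weight used for \eqref{eq:sampleZ} is eventually bounded below by a positive constant. It shows that, for some $c'>0$, all large $\nu$, and $x$ near $(\bm m^\nu,0)$,
\[
R^\nu f(x)\ge\frac{c'}\nu(x_1-\bm m^\nu)_++c'|x_2|-x_1^3,
\]
with equality at that point. By the Borel--Cantelli lemma, $\bm m^\nu=O(\nu^{-1}\log\nu)$ almost surely, so eventually $0<3(\bm m^\nu)^2<c'/\nu$. Thus $(\bm m^\nu,0)$ is a strict local minimizer for all large $\nu$.
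\end{example}

We now compare these results with earlier work.

\begin{itemize}
\item The framework, the inequality \eqref{eq:subd}, and the passage from NIP to VC classes of difference quotients are due to Tian and Royset \cite{TR26}. Step~1 of Section~\ref{sec:pfslln} is their argument, applied to a larger class. Their earlier paper \cite[Corollary~3]{TR25} obtains spurious local minimizers for an expectation by means of infinitely many oscillations. The loss \eqref{eq:loss} is semialgebraic, so under an expectation it obeys their strong law and their $\nu^{-1/2}$ rate.

\item The closest result for divergence balls is that of Levy, Carmon, Duchi, and Sidford \cite[Propositions~2 and~6]{Levy}. At a fixed decision, they bound the variance of the sample gradient by $O(1/\nu)$ for CVaR. For the $\chi^2$ ball, they give for each $\nu$ an instance in which this variance is not small. Their example anticipates the instability of the weights used here. Theorem~\ref{thm:fail} treats one fixed problem and all large sample sizes, produces false local minimizers, and applies to all estimators and all divergences with noncompact domain. Theorem~\ref{thm:slln} supplies the converse, uniformly over decisions.

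\item Duchi and Namkoong \cite{Duchi} prove upper and minimax lower bounds for robust values and optimality gaps. Li \cite{Li} studies sample values through the growth of $\varphi$ and uses capping as a tool in the analysis. Bounds on values do not control subdifferentials, and Theorem~\ref{thm:fail} shows that no growth condition on a divergence that is finite on $(0,\infty)$ can provide such control.

\item Le \cite{Le} proves graphical convergence of empirical subdifferentials for transport objectives with smooth losses, including spectral risks. That paper also gives a nonsmooth transport example with a spurious local minimum. For CVaR, Theorem~\ref{thm:slln} gives uniform convergence with nonsmooth definable losses. Zhang et al.\ \cite{Zhang} design an algorithm for smooth nonconvex losses that keeps the divergence multiplier away from zero. Its guarantee concerns this regularized problem, whereas ours concern $R^\nu f$ itself.

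\item Lemma~\ref{lem:form} is standard duality; see \cite{BenTal,Shapiro}. Its two moment equations resemble Huber's joint estimation of location and scale \cite{Huber}. Lemma~\ref{lem:cross} is a quantitative use of the single-crossing criterion of Karlin and Novikoff \cite{Karlin}.
\end{itemize}

\section{Concluding Remarks}\label{sec:end}

The three main assertions of \cite{TR26} behave differently under a divergence ball of fixed radius. The strong law under definability survives exactly when the divergence has compact domain. The strong law under separability never survives. Under second moments, the worst-case rate is never better than $\nu^{-1/4}$.

For expectations, the known failures come from oscillation of the loss, which definability excludes. Theorem~\ref{thm:fail} exhibits a second obstruction, which comes from the risk functional and persists for semialgebraic losses. We have not determined the exact rate when $r<\bar r$ and $\varphi$ has compact domain but is neither strongly convex nor piecewise affine. Radii that shrink with the sample size are also outside the scope of these results.

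\end{document}
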